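# Nearly Tight Iteration Bounds for Majorize-Minimize Averaging in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** DTW Barycenter Averaging (DBA) is the standard heuristic for averaging time series under dynamic time warping (DTW). Schultz and Jain identified it as a majorize-minimize algorithm and proved that it stops after finitely many iterations. This article determines how many. For $N\ge2$ univariate time series of length $n$ and $m=\min\{N,n\}$, the logarithm of the worst-case number of iterations is $n(\log N+\log^2m)$, up to a factor $O(\log\log 4m)$. For fixed $n$, the exponent of $N$ lies between $n-8$ and $n$. These results improve both the known upper bound and the known lower bound. They also show that DBA obeys no bound of the form $(Nn)^{O(n)}$, which the analogy with $k$-means would suggest. A polynomial-time rule for resolving ties ensures that the output is a strict local minimizer.

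## 1 Introduction

The arithmetic mean minimizes a sum of squared distances, and the same property can serve to define an average of time series. For a sample $x^{(1)},\dots,x^{(N)}\in\mathbb R^n$, one seeks a minimizer of the Fréchet function
$$F(z)=\frac1N\sum_{k=1}^N\operatorname{dtw}^2\big(z,x^{(k)}\big),\qquad z\in\mathbb R^n.$$
The DBA algorithm [10] alternates between aligning the sample to the current solution and averaging the aligned elements.

Schultz and Jain [12] recast DBA as the majorize-minimize mean (MM) algorithm. They proved that it reaches necessary conditions of optimality in finite time. Let $T(N,n)$ be its worst-case number of iterations. Their argument gives $\log T=O(Nn)$. Brüning, Driemel, Ergür and Röglin [2] later proved $\log T\le n\log N+O(n^2)$, and constructed two-dimensional time series that require $2^{\Omega(n)}$ iterations.

With $m=\min\{N,n\}$, this article contributes:

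1. The upper bound $\log T\le n\log N+O(n\log^2m)$.
2. The lower bound $T\ge\lfloor N/(3n)\rfloor^{\,n-8}$, which asymptotically matches the first term, including its leading constant.
3. The lower bound $\log T=\Omega(n\log^2m/\log\log 4m)$, which nearly matches the second term.
4. An efficient test of local minimality, which lets the algorithm stop only at strict local minimizers.

Section 2 fixes notation and reviews earlier work. Section 3 treats the Fréchet function, Section 4 treats the MM algorithm, and Section 5 concludes. Appendix A contains the proofs and Appendix B the multivariate case.

## 2 Background and Related Work

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2.

### 2.1 The Dynamic Time Warping Distance

A *warping path* between $z\in\mathbb R^n$ and $x\in\mathbb R^{n'}$ leads from $(1,1)$ to $(n,n')$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Rows of the grid correspond to $z$ and columns to $x$. The cost of a path $p$ is $C_p(z,x)=\sum_{(i,j)\in p}(z_i-x_j)^2$. The least cost is $\operatorname{dtw}^2(z,x)$, and $\mathcal P_*(z,x)$ is the set of paths attaining it.

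### 2.2 Fréchet Functions and the MM Algorithm

A *configuration* $\mathcal C$ consists of one warping path $p^{(k)}$ for each sample series. Its *component function* $F_{\mathcal C}(z)=\frac1N\sum_kC_{p^{(k)}}(z,x^{(k)})$ is a strictly convex quadratic. The $i$-th element of its minimizer $z_{\mathcal C}$ is the average of the sample elements aligned to row $i$.

We have $F=\min_{\mathcal C}F_{\mathcal C}$, and we call $\mathcal C$ *optimal at* $z$ if it attains this minimum. By [12], every local minimizer $z$ has a configuration with
$$\text{(C1)}\ \ F(z)=F_{\mathcal C}(z),\qquad\qquad\text{(C2)}\ \ z=z_{\mathcal C}.$$

The MM algorithm starts at some $z^{(0)}$. Iteration $t$ picks a configuration $\mathcal C^{(t)}$ that is optimal at $z^{(t-1)}$ and sets $z^{(t)}=z_{\mathcal C^{(t)}}$. Thus
$$F(z^{(t)})\le F_{\mathcal C^{(t)}}(z^{(t)})\le F_{\mathcal C^{(t)}}(z^{(t-1)})=F(z^{(t-1)}).$$
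The algorithm stops when $F(z^{(t)})=F(z^{(t-1)})$. By strict convexity, this happens exactly when $z^{(t)}=z^{(t-1)}$. We define $T(N,n)$ as the largest number of iterations over all samples, initial solutions and choices among optimal configurations.

### 2.3 Related Work

**Upper bounds.** Lloyd's method for $k$ clusters of $N$ points in $\mathbb R^d$ takes $N^{O(kd)}$ iterations [7]. For DBA, Brüning et al. [2] count the sign conditions of the cost differences of all pairs of warping paths. They also give smoothed bounds. We keep their reduction from iterations to sign conditions, but use far fewer comparisons. Our count combines three known ideas: halving of parametric shortest paths [6], applying Warren's theorem layer by layer [1], and perturbation to general position [11].

**Lower bounds.** The instance of [2] adapts Vattani's construction for $k$-means [13], in which each gadget repeatedly restarts a smaller one. Our counter follows the same principle. Bulteau, Froese and Niedermeier [3] represented shifts of strings by warping paths to prove hardness of the mean problem, and our embeddings are related in spirit. The idea of carrying a state through a recursive shortest-path gadget by parallel shifts comes from the lower bounds for parametric shortest paths of Carstensen [4] and of Gajjar and Radhakrishnan [5]. Those bounds vary one parameter freely. Here $\Omega(n)$ parameters are needed, and the algorithm itself must move them.

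## 3 Analytical Properties of the Sample Mean Problem

This section describes the local minimizers of $F$ and then counts its sets of optimal configurations.

### 3.1 Exact Conditions of Optimality

**Proposition 3.1.** *A time series $z$ is a local minimizer of $F$ if and only if every configuration that is optimal at $z$ satisfies (C2). Every local minimizer is strict. With $O(Nn^3)$ arithmetic operations one can either certify local minimality or find an optimal configuration that violates (C2).*

Necessity is implicit in the proofs of [12], and checking all active pieces is a known principle in difference-of-convex programming [9]. What the proposition adds is that the check requires no enumeration of configurations.

### 3.2 The Number of Optimal Configurations

**Proposition 3.2.** *Let $M\ge2$ and $D\le M$, and let $x^{(1)},\dots,x^{(N)}$ have lengths at most $M$. As $z$ ranges over $\mathbb R^D$, the tuple $\big(\mathcal P_*(z,x^{(k)})\big)_{k\in[N]}$ takes at most $N^D\,2^{O(D\log^2M)}$ values.*

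No general position is assumed, so the count includes all ties.

## 4 Convergence of the Majorize-Minimize Mean Algorithm

**Theorem 4.1.** *There are constants $c,C>0$ and $n_0$ such that for all $N\ge2$ and $n\ge n_0$, with $m=\min\{N,n\}$:*

- **(a)** $\log T(N,n)\le n\log N+Cn\log^2m$;
- **(b)** $T(N,n)\ge\lfloor N/(3n)\rfloor^{\,n-8}$;
- **(c)** $\log T(N,n)\ge c\,n\log^2m/\log\log 4m$.

*The lower bounds hold for every rule of choosing among optimal configurations.*

Suppose the algorithm picks an optimal configuration that violates (C2) whenever there is one. By Proposition 3.1, this rule takes polynomial time per iteration and the output is a strict local minimizer. Bound (a) applies to it as to any other rule.

**Corollary 4.2.** *The ratio of $\log T(N,n)$ to $n(\log N+\log^2m)$ lies between $\Omega(1/\log\log 4m)$ and $O(1)$. Moreover, as $n\to\infty$:*

1. *$T(N,n)=2^{\Theta(n)}$ for every fixed $N\ge2$.*
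2. *$\log T(n,n)=n(\log n)^{2-o(1)}$.*
3. *$T(N,n)=N^{(1+o(1))n}$ if $\log N/\log^2n\to\infty$.*

The lower bound on the ratio follows from (c) when $N\le n^2$, and from (b) and (c) together otherwise. The other statements are special cases of the theorem.

The proof of (b) places one digit of a counter in almost every coordinate of the mean. The proof of (c) stacks many counters, at different scales, in the same coordinates. A warping path that serves a fine counter must then determine the digits of the coarser counters and subtract them, although it passes each coordinate only once. A small amount of redundancy in the mean makes this possible.

## 5 Conclusion

Theorem 4.1 replaces finite termination of DBA by a bound whose exponent is optimal up to a factor $O(\log\log 4m)$. The exponent is optimal up to a constant for bounded $N\ge2$ and for $N\ge n^{\log n}$. Closing the remaining gap is open, and we give no lower bound for $N=1$. The hard instances use a chosen initial solution and numbers of very different magnitudes, so they say nothing about typical data.

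## Appendix A. Theoretical Background and Proofs

### A.1 Conditions of Optimality: Proof of Proposition 3.1

Let $\mathcal C$ be optimal at $z$ with $z_{\mathcal C}\ne z$. Then $F\le F_{\mathcal C}<F(z)$ on the segment $(z,z_{\mathcal C}]$, so $z$ is not a local minimizer. Conversely, near $z$ the function $F$ is the minimum of the components that are optimal at $z$. If $z$ minimizes all of them, it is a strict local minimizer.

For the test, run the usual dynamic program for each series. At each grid point keep two optimal partial paths with different cost gradients at $z$ if such paths exist, and one otherwise. The set of gradients at a grid point is a translate of the union of the sets at its optimal predecessors. So the lists can be maintained with $O(n)$ operations per point.

If every series ends with one path, all optimal configurations have the same gradient, and we check whether it vanishes. Otherwise we obtain two optimal configurations with different gradients, and at least one violates (C2). ∎

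### A.2 Counting Optimal Paths: Proof of Proposition 3.2

Besides the theorems of Sard and Bézout, we use two facts.

- If $s\ge D$, then $s$ real polynomials of degree at most 2 in $D$ variables realize at most $(8es/D)^D$ vectors of nonzero signs [14].
- On a smooth submanifold of $\mathbb R^D$, the function $\|z-a\|^2$ has only nondegenerate critical points for almost every $a$ [8, Theorem 6.6].

**1. A shallow recursion.** Fix a sample series. For grid points $\alpha,\beta$, let $\delta_r(\alpha,\beta)$ be the least cost of a path from $\alpha$ to $\beta$ with at most $2^r$ steps, not counting the cost of $\alpha$. The finite values of $\delta_0$ are polynomials in $z$ of degree at most 2. In rounds $r=1,\dots,h$, where $h=\lceil\log 2M\rceil+1$, we compute
$$\delta_r(\alpha,\beta)=\min_\gamma\big(\delta_{r-1}(\alpha,\gamma)+\delta_{r-1}(\gamma,\beta)\big).$$
Infinite terms are omitted. Which terms are infinite does not depend on $z$.

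The value $\delta_{h-1}$ is already the unrestricted distance, and a single step is a cheapest path between its endpoints. Hence a warping path $(p_1,p_2,\dots)$ is optimal exactly when, for every $l$, the point $\gamma=p_l$ attains the minimum in $\delta_h(p_1,p_{l+1})$.

Evaluate each minimum from left to right by *gates* $\min(A,B)$, where $B$ is the next term. There are at most $S=hM^6$ gates per series. The signs of $A-B$ in $\{-,0,+\}$ at all gates determine all optimal paths. So it suffices to count these sign patterns.

**2. General position.** Choose a witness $z$ for each pattern. Let $2\varepsilon>0$ be smaller than every nonzero $|A-B|$ at a witness. Give each gate its own parameters $\tau,\tau',\tau''$ close to $0,\varepsilon,-\varepsilon$. Replace the gate by $\min(A,B+\tau)$ and attach to it the three *tests*
$$A-B-\tau,\qquad A-B-\tau',\qquad A-B-\tau''.$$
For almost all sufficiently close parameters, no test vanishes at a witness, and the signs of the tests at a witness determine its original pattern. It remains to count the realized vectors $\sigma$ of nonzero signs of the tests.

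Once a branch is prescribed at every gate, each test becomes a polynomial. This polynomial is a parameter-free polynomial of degree at most 2, minus the test's own parameter, plus a linear combination of parameters of earlier gates. For any set $I$ of tests, the map from the parameters to these additive constants is triangular and hence onto.

By Sard's theorem we may therefore assume the following for all $I$ and all prescriptions of branches: the polynomials of $I$ have linearly independent gradients on their common zero set $Y$. So $Y$ is a smooth manifold, and it is empty if $|I|>D$.

Choose $a$ such that $\|z-a\|^2$ has only nondegenerate critical points on every $Y$. These points give nonsingular solutions of the Lagrange system, which has at most $2D$ equations of degree at most 2. Each $Y$ thus has at most $4^D$ critical points.

**3. Nearest points.** Let $\sigma$ be realized, and prescribe the branches that it indicates. Let $Z_\sigma$ be the closed set on which every resulting polynomial either vanishes or has the sign given by $\sigma$. By induction over the gates, the polynomials equal the tests on $Z_\sigma$.

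Let $z_\sigma$ be a point of $Z_\sigma$ nearest to $a$, and let $I$ be the set of tests vanishing there. Then $|I|\le D$. Near $z_\sigma$ the corresponding manifold $Y$ lies in $Z_\sigma$, so $z_\sigma$ is a critical point on $Y$. The point $z_\sigma$ determines $\sigma$ outside $I$, so it serves at most $2^D$ vectors $\sigma$.

**4. Counting.** There are at most $(4NS)^D$ sets $I$. Given $I$, the manifold $Y$ depends only on the branches in the at most $D$ series involved in $I$. These branches are realized on an open set.

Once the branches of the earlier rounds are fixed, each branch of the next round is decided by one of at most $DM^8$ known polynomials. Such a polynomial is specified by the series, the pair $\alpha,\beta$, and the two terms compared. By [14], each round multiplies the number of possibilities by at most $(8eM^8)^D$. The total is at most
$$8^D(4NS)^D(8eM^8)^{hD}=N^D2^{O(D\log^2M)}.\qquad∎$$

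### A.3 The Upper Bound: Proof of Theorem 4.1(a)

Suppose that $s<t$ are iterations and that $\mathcal C^{(s)}$ is optimal at $z^{(t-1)}$. Then
$$F(z^{(t-1)})\ge F_{\mathcal C^{(s)}}(z^{(s)})\ge F(z^{(s)}).$$
Since $F$ decreases strictly before the last iteration, $t=s+1$. We assign *signatures* to iterations so that equal signatures imply this situation. Each signature then occurs at most twice.

For $N\ge n$, the signature of iteration $t$ is the set of configurations optimal at $z^{(t-1)}$. Proposition 3.2 gives the claim.

For $N<n$, cut the rows into $J=\lceil n/N\rceil$ strips of at most $N$ rows. The *frame* of a configuration records the first and last column of each path in each strip. There are at most $\binom{n+2J}{2J}^N\le(3N)^{4n}$ frames. A frame assigns to each strip one piece of every sample series.

The signature of iteration $t$ consists of the frame of $\mathcal C^{(t)}$ and the sets of optimal paths between each strip of $z^{(t-1)}$ and its pieces. If $s$ and $t$ have the same signature, then $\mathcal C^{(s)}$ and $\mathcal C^{(t)}$ have the same cost at $z^{(t-1)}$, as required.

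Fix a frame, and let $M_j$ be $N$ plus the total length of the pieces of strip $j$. Then $M_j\ge4$ and $\sum_jM_j\le JN+N(n+J)\le2JN^2$. By concavity, $\sum_j\log^2M_j\le J\log^2(2N^2)$. Applying Proposition 3.2 to each strip gives at most $N^n2^{O(n\log^2N)}$ signatures per frame. ∎

### A.4 Selection Systems and a Counter

A *selection system* has finitely many players. Each player has finitely many actions, and each action has a vector $a\in\mathbb R^D$ and a price $b\in\mathbb R$. A *profile* assigns an action to every player. Its *load* $u$ is the sum of the chosen vectors.

In one step of a *run*, all players simultaneously choose actions that maximize the payoff $\langle a,u\rangle-b$. A profile is *stable* if its own actions are such maximizers. A system with an initial profile *lasts $T$ steps* if no run reaches a stable profile before time $T$.

The *counter* with $L$ levels and radix $R$ has players $(\ell,k)\in[L]\times[3R]$. Put $Q=3R+2$, $\alpha_0=0$ and $\alpha_\ell=\Gamma A^\ell$, where $\Gamma>0$ is arbitrary and $A$ is large in terms of $R$. A player is either off, with vector and price zero, or on, with vector
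$$\alpha_\ell e_\ell+\beta_k\alpha_{\ell-1}e_{\ell-1},\qquad \beta_k=-Q,\ Q-1,\ 1\quad\text{for }k\equiv1,2,0\pmod 3.$$
Write $w_\ell=u_\ell/\alpha_\ell+1$ for $\ell<L$ and $w_L=u_L/\alpha_L$. Choose the price so that the payoff of being on is
$$\alpha_\ell^2(w_\ell-\vartheta)+\beta_k\alpha_{\ell-1}^2\big(w_{\ell-1}-3R+\tfrac12\big).\tag{1}$$
Here $\vartheta=k-1$ if $3\mid k$ and $\ell>1$, and $\vartheta=k-\frac32$ otherwise.

Let $c_\ell$ be the number of players of level $\ell$ that are on. The level is *empty* if $c_\ell=0$ and *full* if $c_\ell=3R$. Initially level $L$ is empty and all other levels are full.

**Lemma A.1.** *The run of the counter has no ties, and $-1\le w_\ell\le3R+1$ throughout. Level $L$ first becomes full at a time $t_L\ge R^L$. In particular, the counter lasts $R^L$ steps.*

*Proof.* Suppose that on each level exactly the first $c_\ell$ players are on. Then
$$w_{\ell-1}=c_{\ell-1}+1,\quad c_{\ell-1}+1-Q,\quad c_{\ell-1}\qquad\text{for }c_\ell\equiv0,1,2\pmod 3.$$
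For large $A$, the first term of (1) decides the sign unless it vanishes. This gives three rules, all of which preserve the assumed form.

- A full level with $w_\ell\ge3R$ stays full.
- A level with $w_\ell=-1$ becomes empty.
- If $w_\ell=c_\ell<3R$, then $c_\ell$ increases by one, with one exception. It stays fixed if $\ell>1$, $c_\ell\equiv2$ and level $\ell-1$ is not full.

A *sweep* of level $\ell$ begins when this level is empty, all lower levels are full, and all higher levels have $c\equiv2$. It ends when level $\ell$ becomes full. The higher levels do not move during a sweep.

We claim that a sweep takes $t_\ell$ steps, where
$$t_1=3R,\qquad t_\ell=R(t_{\ell-1}+3),\tag{2}$$
and that it ends with all lower levels full. For $\ell=1$ this is the third rule. For $\ell>1$, start with $c_\ell\equiv0$ and all lower levels full. After one step, $w_{\ell-1}=-1$. After two steps, a sweep of level $\ell-1$ begins. One step after that sweep ends, $c_\ell\equiv0$ again. This happens $R$ times.

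The run is one sweep of level $L$, after which all levels stay full. ∎

### A.5 Time Warping Embeddings: Proof of Theorem 4.1(b)

A *skeleton* is a sequence over $\{0,1,-1\}$ that begins and ends with $0$. Let $\bar z$ be a skeleton without adjacent zeros. Let $\bar x$ be a skeleton whose nonzero entries alternate in sign.

A *placement* is a warping path $\pi$ between $\bar z$ and $\bar x$ that uses every column once and aligns every nonzero $\bar z_i$ to exactly one entry, which equals $\bar z_i$. For a vector $y$ indexed by the columns, let $y_\pi$ hold the aligned entries of $y$ in the nonzero rows, and $0$ in the other rows.

**Lemma A.2.** *Let $\bar z,\bar x^{(1)},\dots,\bar x^{(N)}$ be such skeletons, all shorter than $n$, and assume that each $\bar x^{(k)}$ has a placement. Let $y^{(k)},\rho^{(k)}$ be vectors indexed by its columns such that*

1. *in every placement, the entries of $\bar x^{(k)}$ aligned to any one zero of $\bar z$ sum to zero, and likewise for $y^{(k)}$ and $\rho^{(k)}$;*
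2. *$\langle\bar z,y^{(k)}_\pi\rangle$ does not depend on $\pi$.*

*Let the actions of player $k$ be its placements, with vectors $y^{(k)}_\pi$ and prices $-N\langle\bar z,\rho^{(k)}_\pi\rangle$. If this system lasts $T$ steps, then on some sample of $N$ series of length $n$ and some initial solution, every execution of the MM algorithm takes at least $T$ iterations.*

*Proof.* Let a path $p$ align row $i$ to the interval $I_i$ of columns. Then
$$C_p(\bar z,\bar x)=\sum_{(i,j)\in p}\bar x_j^2+\sum_{i:\,\bar z_i\ne0}\Big(|I_i|-2\bar z_i\sum_{j\in I_i}\bar x_j\Big).$$
The first sum is at least $\|\bar x\|^2$, with equality exactly when each nonzero column is used once. By alternation, each bracket is at least $-1$, with equality exactly when $I_i$ is a single column with entry $\bar z_i$. Since $\bar z$ has no adjacent zeros, the optimal paths are precisely the placements.

Extend every skeleton to length $n$ by prepending copies of $n+2$. Aligning such a copy to an original entry costs at least $(n+1)^2$, whereas a placement costs less than $n$. So optimal paths align padding to padding and then follow a placement.

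For large $H$, let $x^{(k)}=H\bar x^{(k)}+y^{(k)}+\rho^{(k)}/H$, padded by copies of $H(n+2)$. Consider a profile with load $u$, and let $z$ minimize the component function of a corresponding configuration. Then $z$ equals $H(n+2)$ on the padding. By condition 1 it vanishes at the zeros of $\bar z$. On the remaining rows, $z=H\bar z+u/N+O(1/H)$.

The cost of any path at $z$ is $H^2$ times its skeleton cost plus $O(H)$. Hence optimal paths follow placements. Dropping the padding and the index $k$, the cost of a placement is $\|x\|^2+\|z\|^2-2\langle z,x_\pi\rangle$, where
$$\langle z,x_\pi\rangle=H\langle z,\bar z\rangle+H\langle\bar z,y_\pi\rangle+\tfrac1N\langle u,y_\pi\rangle+\langle\bar z,\rho_\pi\rangle+O(1/H).$$
The first two terms do not depend on $\pi$, and there are finitely many profiles. So for large $H$ every optimal path maximizes the payoff.

Start the algorithm at the minimizer for the initial profile. It then follows a run of the system. If it stops in iteration $t$, then $z^{(t)}=z^{(t-1)}$, so the profile at time $t$ is stable. Thus $t\ge T$. ∎

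*Proof of Theorem 4.1(b).* We may assume $n\ge9$ and $R=\lfloor N/(3n)\rfloor\ge1$. Take the counter with radix $R$ and $L=n-8$ levels. Add players with zero vectors until there are $N$ players.

Put $r=\lfloor(n-5)/2\rfloor$. The vectors in $\mathbb R^{2r}$ whose odd-indexed entries and even-indexed entries each sum to zero form a space of dimension $2r-2\ge L$. Embed the counter isometrically in this space. Use the skeletons
$$\bar z=0\,(1,-1)^r\,0,\qquad\bar x=0\,(1,-1)^{r+1}\,0,$$
where powers denote repetition. There are two placements. They select the first and the last $2r$ nonzero columns.

Consider a player whose on-action is $(a,b)$. On the nonzero columns put $y_1=y_2=0$ and $y_{i+2}=y_i+a_i$, so that $y_{2r+1}=y_{2r+2}=0$. Put $\rho_1=\kappa$ and $\rho_2=-\kappa$. Let all other entries of $y$ and $\rho$ be zero. Both conditions of Lemma A.2 hold.

The two placements have vectors $o=(y_1,\dots,y_{2r})$ and $o+a$. Let $o^*$ be the sum of the vectors $o$ over all players, and choose $\kappa$ with $2N\kappa=b+\langle a,o^*\rangle$. At load $o^*+u$, the payoff of the second placement exceeds that of the first by $\langle a,u\rangle-b$. So the system behaves as the counter, and Lemmas A.1 and A.2 give the claim. ∎

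### A.6 Embedding Register Players

From now on the coordinates of a system are linearly ordered and called *rows*. A *register player* has an interval $I$ of rows, its *span*. It has $\nu$ *switches* $i\in I$ with signs $\sigma_i=\pm1$.

An action sets $s_i\in\{0,1\}$ on the switches, and $s_i=0$ elsewhere. The *register* at row $i$ is $g_i=\sum_{j<i}\sigma_js_j$. The vector of the action vanishes outside $I$, and its price is $\sum_{i\in I}b_i$. We require that the entry $a_i$ and the term $b_i$ depend only on $(i,g_i,s_i)$. The *size* of the player is $(2\nu+1)|I|$.

**Lemma A.3.** *Let a system of register players on $D$ rows last $T$ steps. Suppose that its players form at most $N$ groups, each with pairwise disjoint spans and total size at most $(n-2)/5-D$. Then the conclusion of Lemma A.2 holds.*

*Proof.* Replacing $s_i$ by $1-s_i$ on negative switches, we may assume that all signs are positive.

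For a player, list the triples $(i,g,s)$ with $i\in I$ and $0\le g\le\nu$, where $s=1$ is allowed only if $i$ is a switch and $g<\nu$. Sort them by $2g+s$. Break ties by increasing $i$ if $s=0$ and by decreasing $i$ if $s=1$. Each triple carries its values $a_i,b_i$, which we take to be zero if no action uses it.

A subsequence that visits the rows of $I$ once each, in order, satisfies $g_{i+1}\ge g_i+s_i$. Its *defect*
$$g_{\min I}+\sum_i(g_{i+1}-g_i-s_i)$$
is therefore a nonnegative integer. The subsequences of defect zero are exactly the actions. After regrouping, the defect is a sum of contributions $\chi$ of the single triples.

For each of the $N$ groups, possibly empty, concatenate the lists in the order of the spans. Insert one triple with $a=b=\chi=0$ for each uncovered row. This gives at most $(n-2)/5$ triples.

Let $\mathbf e=(1,-1,1,-1)$ and $\mathbf f=\frac12(1,1,-1,-1)$. The skeleton $\bar z=0\,\mathbf e\,0\cdots\mathbf e\,0$ has one word $\mathbf e$ per row. The skeleton of a group has the same form, with one word per triple. On the word of a triple with row $i'$ and values $a,b,\chi$, put
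$$y=(Gi'+a)\,\mathbf f,\qquad\rho=-\tfrac14\Big(\tfrac12(Gi')^2+Gi'a+\tfrac bN+G_0\chi\Big)\mathbf e,$$
where $G_0$ and $G$ are large constants. The placements are the choices of $D$ words in order. Both conditions of Lemma A.2 hold, because $\mathbf e$ and $\mathbf f$ are orthogonal and each has entry sum zero.

Suppose that the current placements represent a profile with load $u$, and put $\omega_i=Gi+u_i/N$. Placing the above triple in row $i$ contributes $N$ times
$$\tfrac12\omega_i^2-\tfrac12(\omega_i-Gi')^2+(\omega_i-Gi')a-\tfrac bN-G_0\chi$$
to the payoff. Choose first $G_0$ and then $G$ large. A maximizer then has $i'=i$ in every row and has defect zero. Among such placements, the payoff is that of the register players plus a constant. Hence the system of placements lasts $T$ steps. ∎

### A.7 Stacking Counters

Fix $h\ge2$ and an even $K\ge2$. Put $R=h^h$, $Q=3R+2$ and $B=7Qh^h$. We construct systems $\mathcal S_0,\dots,\mathcal S_h$.

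The *data rows* of $\mathcal S_j$ are the tuples
$$(t_0,t_1,\dots,t_h,t_*)\in[K]\times[h+1]^j\times[h]^{h-j}\times[Q]$$
in lexicographic order. A *cell* consists of the data rows with given $(t_0,\dots,t_j)$. All other rows are *plain*. No plain row lies inside a cell, and all switches are plain. The rows form $K$ consecutive *blocks* of at most $B$ rows, one for each value of $t_0$. Spans are unions of blocks.

All players are register players of the form
$$a_i=\lambda_ig_i+\varepsilon_is_i,\qquad b_i=(p_i+q_ig_i)s_i.$$
A player *reads* row $i$ if $\lambda_i\ne0$. An action is *$W$-firm* at $u$ if it is the unique maximizer of
$$\langle a,u\rangle-b-\sum_iq_i\delta_is_i$$
for every $\delta$ with $\|\delta\|_\infty\le W$. Thus a firm choice tolerates a bounded drift of the register. By compactness, it also tolerates small changes of the payoffs.

**Lemma A.4.** *For $0\le j\le h$ there is such a system $\mathcal S_j$ in which at most $h^{O(h)}$ spans meet any block, and the following hold.*

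- **(I1)** *Each player reads at most one row per cell. Either its span lies within two adjacent blocks (it is* local*), or its span starts in block 1, it has one switch, and it reads no data row.*
- **(I2)** *There is an infinite run from the all-zero profile in which every choice is $W_j$-firm, where $W_j=2B(h-j)$.*
- **(I3)** *For some plain row $f$ and some time $T_j\ge R^{\,jKQh^h}$, this run satisfies $u_f(t)<u_f(T_j)$ for all $t<T_j$.*
- **(I4)** *Some vector $\zeta$ supported on the plain rows satisfies $\langle a,\zeta\rangle>0$ for every action $s\ne0$ of every player.*

By (I2) the run is unique, so by (I3) the system lasts $T_j$ steps. By (I1), each player has at most $2B$ switches.

*Proof.* The system $\mathcal S_0$ has two plain rows at the start of block 1, and one player. The first row is its only switch. Turning it on contributes $1$ to both rows at price $-1$. Take $T_0=1$, let $f$ be the second row, and let $\zeta$ be the unit vector of the first.

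Now let $j<h$, and call $\mathcal S_j$ the *old* system. Steps 1 and 2 build an auxiliary selection system that repeats the old run many times. Steps 3 and 4 turn it into a system of register players. Positive constants are chosen in this order: $\eta$ small, $\mu$ large, $Z$ large, $\Gamma$ large, $\theta$ small.

**1. The auxiliary system.** There are three kinds of players.

*Counter players.* Take a counter of radix $R$ and scale $\Gamma$. Its level 1 uses a new plain row in block 1, and its top level uses a new plain row in block $K$. The other levels use the old data rows, one each. Order these rows by alternating between blocks 1 and 2, then between blocks 3 and 4, and so on. Consecutive data rows in this order lie in distinct adjacent blocks.

Add $Z\zeta$, $\eta e_f$ and $-Z\zeta$ to the on-vectors of players $(1,2)$, $(1,3)$ and $(1,4)$, respectively. Then subtract from both vectors of each player its initial vector, and compensate for this translation in the prices. The initial action becomes the zero action, and we normalize its price to zero. Finally, reverse the sign of the counter's coordinates on the data rows.

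The counter now contributes $\alpha_vd_v$ to data row $v$, where the *digit* $d_v=3R+1-w_v$ lies in $\{0,\dots,Q\}$. To the old plain rows it contributes
$$Z\zeta\cdot\mathbf 1[c_1\in\{2,3\}]-\eta e_f\cdot\mathbf 1[c_1\le2].\tag{3}$$
Choose $\varphi$ strictly between the old loads $\max_{t<T_j}u_f(t)$ and $u_f(T_j)$. Change the price of player $(1,3)$ so that its gain from being on is
$$\alpha_1^2(w_1-2)+\eta\,(u_f-Z\zeta_f+\eta-\varphi).\tag{4}$$

*Correctors.* A *line* is a set of $h$ old data rows that differ only in $t_{j+1}$. Call a data row $v$ and a line $\mathcal L$ *linked* if some old player reads both $v$ and a row of $\mathcal L$, possibly $v$ itself. For each linked pair and each $k\in[Q]$, add an on/off player with vector $e_v$ and price $\alpha_v(k-\frac12)$. These players are needed in Step 3.

Let $\kappa_v$ be the number of lines linked to $v$, plus $\mu$ times the number of old players that read $v$. Put $\Delta_v=\alpha_v+\kappa_v$.

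*Twins.* Replace each old player by two copies, indexed by $\tau=\pm1$. Directly after each data row $v$ that the player reads, insert $Q$ new switches of sign $\tau$. The $k$-th has
$$p=\mu\Delta_v\big(k-\tfrac12\big),\qquad q=\lambda_v\Delta_v.$$
If $r_v$ of these switches are on, the entry in row $v$ becomes $\lambda_vg_v+\mu r_v$. All old coefficients are kept, but the register now includes the new switches. Add $\langle a,Z\zeta\rangle$ to the price. This term is linear in the switches, so it changes only the coefficients $p_i$. Then halve all vectors and prices of both twins.

**2. The auxiliary run.** We show by induction on $t$ that all choices are $W_{j+1}$-firm and that the following hold.

- The counter follows the run of Lemma A.1, except for pauses at $c_1=2$.
- The two twins of each old player agree on the old switches. This defines an old profile, whose load we call $y(t)$.
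- The $k$-th new switches and the $k$-th correctors of $v$ are on exactly when $k\le d_v(t-1)$, where $d_v(-1)=0$.

These statements hold at time 0. Assume them at time $t$. The contributions of the new switches to the registers cancel between twins. So the load on a data row is
$$u_v=y_v(t)+\alpha_vd_v(t)+\kappa_vd_v(t-1),\tag{5}$$
and on the old plain rows it is $y(t)$ plus (3). In this step, $O(1)$ denotes quantities bounded independently of $\Gamma$.

*Counter and correctors.* The gains (1) are nonzero multiples of $\Gamma^2$, and they are perturbed by $O(\Gamma)$. So the counter moves as before, except at $c_1=2$. There, by (4), it proceeds exactly when $y_f(t)>\varphi$. By (5), the correctors choose as claimed.

*New switches.* Consider twice the payoff of a twin, with any admissible $\delta$. Row $v$ and its new switches depend on $g_v$ only through the term
$$\lambda_vg_v(u_v-\Delta_vr_v).\tag{6}$$
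Take a maximizing action, and go through the data rows that it reads from last to first. Assume that the new switches of all rows after $v$ are set as claimed. For those rows, the bracket in (6) is $O(1)$ by (5).

The gain from having the $k$-th new switch of $v$ on is then
$$\mu\Delta_v\big(d_v(t)-k+\tfrac12\big)+\lambda_v\Delta_v\,\psi+O(1),\qquad|\psi|\le W_{j+1}+2B=W_j.$$
Here $\psi$ collects $\delta$, the register at this switch, and the effect on the later switches of $v$. Choose $\mu\ge4W_j\max|\lambda_v|$. For large $\Gamma$, the gain has the sign of $d_v(t)-k+\frac12$. Hence all new switches are set as claimed.

*Old switches.* With $r_v=d_v(t)$ fixed, the choice of the old switches is the old player's problem with a drift of at most $W_j$. By (3), (5) and (6), the effective load of this problem is
$$y(t)+\sum_v\kappa_v\big(d_v(t-1)-d_v(t)\big)e_v-\eta e_f\mathbf 1[c_1\le2]-Z\zeta\,\mathbf 1[c_1\notin\{2,3\}].$$

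If $c_1\notin\{2,3\}$, the last term dominates, because the others are bounded independently of $Z$ and $\Gamma$. By (I4), both twins turn all old switches off.

If $c_1\in\{2,3\}$, then times $t-1$ and $t$ belong to the same sweep of level 1. So no digit has changed and the sum vanishes. When $c_1$ first reaches 2, the old profile is zero by the previous case. From there, for small $\eta$, both twins follow the old run by (I2). This completes the induction.

Each sweep of level 1 therefore contains a pause of $T_j$ steps. There are at least $KQh^h$ further levels. By the recursion (2), the top level first becomes full at a time $T_{j+1}\ge R^{KQh^h}T_j$. Its row serves as the new row $f$.

**3. Encoding.** The twins are not yet register players, because the entry in row $v$ depends on switches after $v$. Extend every line by a row with $t_{j+1}=h+1$. Define a linear map $E$ by $Ee_i=e_i+\theta e_{i+1}$ for the positions $i\in[h]$ on each line, and as the identity on plain rows.

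Let $v$ have position $i$ on its line. Define a vector $\Lambda^v$ on the extended line by
$$\Lambda^v_k=-(-\theta)^{i-k},\qquad k\in[h+1].$$
Let $\Lambda^v_>$ be its part on the positions $k>i$. Then
$$E^{\mathsf T}\Lambda^v=0,\qquad E^{\mathsf T}\Lambda^v_>=e_v,\qquad E^{\mathsf T}E=\mathrm{Id}+O(\theta).$$

Each old cell becomes $h+1$ new cells. Put $Q$ new plain rows into each of the $h$ gaps between them. A twin that reads $v$ places the new switches of $v$ in gap $i$. It reads the line of $v$ with coefficients $\frac12(\lambda_vEe_v+\tau\mu\Lambda^v)$. By (I1), it has no other read or switch in this old cell. Its vector on the line is therefore
$$\tfrac12\big(\lambda_vg_vEe_v+\tau\theta\lambda_vr_ve_{i+1}+\tau\mu g_v\Lambda^v+\mu r_v\Lambda^v_>\big).\tag{7}$$
The map $E^{\mathsf T}$ sends (7) to $\frac12(\lambda_vg_v+\mu r_v)e_v+O(\theta)$, which is the auxiliary vector up to $O(\theta)$.

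Consider a profile of the auxiliary run. There $r_v$ is the same for all twins that read $v$. Let $g_v^0$ be the old register. The vectors (7) of two twins add up to
$$\lambda_vg^0_vEe_v+\mu\Big(\sum_{v'<v}r_{v'}\Big)\Lambda^v+\mu r_v\Lambda_>^v,$$
where $v'$ ranges over the data rows read by the old player. The first term lies in the range of $E$. Hence the total vector of all twins has orthogonal projection $\sum r_v\,\xi_{v,\mathcal L}$ onto $\ker E^{\mathsf T}$. This sum is over the linked pairs, and each $\xi_{v,\mathcal L}\in\ker E^{\mathsf T}$ is a fixed vector supported on the extension of $\mathcal L$.

Give the correctors of $(v,\mathcal L)$ the vector $Ee_v-\xi_{v,\mathcal L}$. Exactly $r_v$ of them are on, so they cancel this projection. Replace each counter vector $a$ by $Ea$. Put one more plain row at the very start of each block, to serve as the switch of the counter players and correctors whose spans start there. Give every new switch the coefficient $\varepsilon_i=\theta$. Keep all prices. This defines $\mathcal S_{j+1}$.

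Every action with auxiliary vector $\hat a$ now has a vector $a$ with $E^{\mathsf T}a=\hat a+O(\theta)$. For a profile of the auxiliary run with load $\hat u$, the new load $u$ lies exactly in the range of $E$. Hence
$$u=E(E^{\mathsf T}E)^{-1}E^{\mathsf T}u=E\big(\hat u+O(\theta)\big),\qquad\langle a,u\rangle=\langle\hat a,\hat u\rangle+O(\theta).$$
There are finitely many profiles, so for small $\theta$ all choices remain firm. This proves (I2) and (I3).

**4. The remaining properties.** For (I4), add to $\zeta$ a large constant on all new switch rows. An action that turns on a new switch then has a positive inner product. Any other nonzero action is an old action of a twin, to which the old property applies.

For (I1), note that an extended line meets each new cell at most once. The lines read by any one player lie in distinct old cells. For twins and correctors this follows from the old (I1), and for counter players from the order of the levels. The only new players that can fail to be local are $(1,2)$, $(1,3)$ and $(1,4)$. They have one switch and read no data row.

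Over all stages, a block has at most $Q(h+1)^h\le3Qh^h$ data rows. It has at most $\sum_{j<h}Qh(h+1)^j\le3Qh^h$ rows in gaps, and at most $3h+2$ other rows. The total is at most $B$. Each stage doubles the number of spans that meet a block and adds $O(QB^2)$ more, so this number stays $h^{O(h)}$. ∎

### A.8 The Second Lower Bound: Proof of Theorem 4.1(c)

**Large $m$.** Take $\mathcal S_h$, and let $P=h^{O(h)}$ bound the number of spans that meet a block. Each of the at most $P$ non-local players forms its own group, of size at most $3KB$.

A local player has size at most $(4B+1)\cdot2B\le10B^2$. In each block, number the local players that start there by elements of $[P]$. Group those that have the same number and whose first blocks are congruent modulo $B$. If $K\ge B$, such a group has at most $2K/B$ members, with disjoint spans and total size at most $20KB$.

Thus Lemma A.3 applies if
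$$N\ge P(B+1),\qquad K\ge B,\qquad105KB\le n-2.$$
Let $K$ be the largest even integer that satisfies the last inequality. There is an absolute constant $C_0$ such that $h^{C_0h}\le m$ implies the other two. Take the largest such $h$. Then $h\log h=\Theta(\log m)$ and $KB=\Omega(n)$, so
$$\log T(N,n)\ge hKQh^h\log R=\frac{KB}{7}\,h^2\log h=\Omega\Big(\frac{n\log^2m}{\log\log m}\Big).$$

**Bounded $m$.** It suffices to prove $T(N,n)\ge2^{\Omega(n)}$ for all $N\ge2$. Take the counter with $R=2$. Merge the six players of each level into one player with 64 actions, by adding vectors and prices. This does not change the run.

Put 63 extra rows before each coordinate. A merged player becomes a register player of bounded size: its switches are the 63 rows before its first coordinate, and the register selects the action. The odd levels and the even levels form two groups with disjoint spans. Lemma A.3 applies with $L=\Omega(n)$ levels, and Lemma A.1 gives at least $2^L$ iterations. ∎

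## Appendix B. Generalizations

Let $T_d(N,n)$ be the worst-case number of iterations for time series with elements in $\mathbb R^d$. For $N\ge2$ and $n\ge n_0$,
$$\Big\lfloor\frac N{3dn}\Big\rfloor^{d(n-8)}\le T_d(N,n)\le N^{dn}\,2^{O(dn\log^2m)}.$$

1. For the upper bound, the local costs remain quadratic polynomials and the recursion of Section A.2 is unchanged. Only the number of variables grows from $D$ to $dD$. Section A.3 then applies as written.

2. For the lower bound, place the skeletons, the padding and $\rho$ along the first coordinate axis, and let $y$ have entries in $\mathbb R^d$. The proof of Lemma A.2 is unchanged. The space used in the proof of Theorem 4.1(b) now has dimension $d(2r-2)\ge d(n-8)$. It therefore holds a counter with $d(n-8)$ levels and radix $\lfloor N/(3dn)\rfloor$.

3. Bound (c) holds for every $d$, since univariate series are a special case. Proposition 3.1 holds with $O(dNn^3)$ operations.

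## References

[1] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[2] F. Brüning, A. Driemel, A. Ergür, and H. Röglin. On the number of iterations of the DBA algorithm. arXiv:2401.05841, 2024.

[3] L. Bulteau, V. Froese, and R. Niedermeier. Tight hardness results for consensus problems on circular strings and time series. *SIAM Journal on Discrete Mathematics* 34, 2020.

[4] P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.

[5] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *IEEE Symposium on Foundations of Computer Science*, 2019.

[6] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, University of California, Berkeley, 1980.

[7] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Symposium on Computational Geometry*, 1994.

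[8] J. Milnor. *Morse Theory.* Princeton University Press, 1963.

[9] J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research* 42, 2017.

[10] F. Petitjean, A. Ketterlin, and P. Gançarski. A global averaging method for dynamic time warping, with applications to clustering. *Pattern Recognition* 44, 2011.

[11] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I* 316, 1993.

[12] D. Schultz and B. Jain. Nonsmooth analysis and subgradient methods for averaging in dynamic time warping spaces. arXiv:1701.06393, 2017.

[13] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.

[14] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.
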